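# Sharp Stability Bounds for Dictionary Learning with Mixed Signals

Claude

*Autonomous unpublished manuscript*

Dictionary customization rests on the premise that a dictionary learned from the mixed signals of similar subjects is close to the dictionary of each subject. We determine how far this premise holds for the $l_1$-penalized loss with regularization parameter $\lambda$, when the reference dictionaries are within Frobenius distance $\zeta$. For bounded white signals with uniform supports, under the usual incoherence conditions and with noise at most $\lambda/4$, a local minimum exists within distance $O(\lambda+\zeta^2/\lambda)$, provided that this quantity is small. Our main result is that the term $\zeta^2/\lambda$ cannot be improved. For every fixed sparsity and $\lambda\ll\zeta\ll\sqrt\lambda$, we construct two high-dimensional, incoherent, nearly tight frames that differ in one atom, such that every local minimum of their mixed loss is at distance $\Omega(\zeta^2/\lambda)$ from both. Thus no dimension-free bound linear in $\zeta+\lambda$ is possible, and the worst-case guarantee breaks down at $\zeta\asymp\sqrt\lambda$.

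## 1. Introduction

In dictionary learning, signals are approximated by sparse combinations of atoms that are themselves fitted to the data. Sparsity is imposed either by a constraint, as in K-SVD [1], or by an $l_1$ penalty [2].

The theory mostly concerns signals generated by one reference dictionary. Gribonval and Schnass [3] gave conditions under which a basis is a local minimum of an $l_1$ criterion. Geng et al. [4] treated overcomplete dictionaries, and sharper conditions for bases were found in [5, 6]. Gribonval et al. [7] analyzed the penalized loss with noise and outliers. For the sparsity constraint, Schnass [8] proved local identifiability, and Garfinkle and Hillar [9] obtained errors linear in the noise. More recently, Dorrell [10] used first-order conditions to explain the structure of learned features, and Chaudhry et al. [11] studied the instability of sparse codes on ill-conditioned active sets.

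Real datasets often mix several subjects. Liang et al. [12] separate shared atoms from personal ones. Ye et al. [13] instead let the whole dictionary vary slightly between subjects, and they customize a global dictionary by penalizing the distance to it. Their justification is [13, Theorem 4]: if two reference dictionaries are within distance $\zeta$, the mixed loss has a local minimum within a distance $r$ of both. For coefficients of unit size, the hypotheses of that theorem force $r>\sqrt\zeta$ and $\zeta<\lambda^2$.

One might expect the true radius to be of order $\zeta$ plus the bias of a single source, with no coupling between $\zeta$ and $\lambda$. In this paper, we show that this is false and find the correct order. For fixed sparsity and coefficients of unit size, the results are as follows.

(i) Under the dictionary conditions of [7, 13] and with noise at most $\lambda/4$, a radius $O(\lambda+\zeta^2/\lambda)$ suffices whenever it is below a constant (Theorem 3).

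(ii) For $\lambda\ll\zeta\ll\sqrt\lambda$, there are two noiseless sources in high dimension whose mixed loss has no stationary point within a constant multiple of $\zeta^2/\lambda$ of either reference (Theorem 7). In particular, mixing two arbitrarily close dictionaries can push every local minimum a constant distance away.

(iii) For noiseless random-sign coefficients, sparsity at least two, and small $\lambda$, the worst-case radius, truncated at one, has exact order $\min\{1,\lambda+\zeta^2/\lambda\}$ (Theorem 11).

Hence the condition $\zeta\lesssim\lambda^2$ can be relaxed to $\zeta\lesssim\lambda^{1/2}$ and no further. The upper bound develops the method of [7]. The lower bound needs a different argument, because it must exclude all stationary points in a region where the supports of the sparse codes are unknown.

## 2. Notations

For vectors, $\|\cdot\|$ is the Euclidean norm. For matrices, it is the spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The standard basis vectors are $e_j$. The set of $m\times p$ dictionaries with unit columns is $\mathscr D$. For $D\in\mathscr D$, we write $d_j$ for its columns, $D_J$ for the submatrix indexed by $J$, and $D_J^+$ for the pseudoinverse of $D_J$. We put $G=D^TD$ and $G_J=D_J^TD_J$. The cumulative coherence is $\mu_s(D)=\max_{|J|\le s}\max_{j\notin J}\|D_J^Td_j\|_1$.

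The loss of a signal $x$ is

$$\phi_x(D)=\min_{\beta\in\mathbb R^p}\ \tfrac12\|x-D\beta\|^2+\lambda\|\beta\|_1.\tag{1}$$

A minimizer is called a *code* of $x$, and $\rho=x-D\beta$ is its *residual*. A vector $\beta$ is a code if and only if $q=D^T\rho/\lambda$ satisfies

$$\|q\|_\infty\le1,\qquad q_j\beta_j=|\beta_j|\quad\text{for all }j.\tag{2}$$

The codes of $x$ form a convex set, share one residual, and satisfy $\|\beta\|_1\le\|x\|^2/(2\lambda)$. If signals and dictionaries converge, every limit of their codes is a code of the limit.

## 3. An Upper Bound for Mixed Signals

Source $i$ generates $x=D^i\alpha+\varepsilon$, where $D^i\in\mathscr D$. As in [7], the support $J$ of $\alpha$ is uniform among the subsets of size $s$. Write $\xi=\operatorname{sign}(\alpha_J)$.

*Assumption 1 (bounded white signals).* There are constants $\kappa_1,\kappa_2,\kappa_\varepsilon,\underline\alpha,M_\alpha,M_\varepsilon$, common to all sources, such that

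$$\begin{gathered}
\mathbb E[\alpha_J\alpha_J^T\mid J]=\kappa_2I,\qquad \mathbb E[\alpha_J\xi^T\mid J]=\kappa_1I,\qquad \mathbb E[\xi\xi^T\mid J]=I,\\
\mathbb E[\varepsilon\varepsilon^T\mid J]=\kappa_\varepsilon I,\qquad \mathbb E[\varepsilon\alpha_J^T\mid J]=\mathbb E[\varepsilon\xi^T\mid J]=0,\\
\min_{j\in J}|\alpha_j|\ge\underline\alpha>0,\qquad\|\alpha\|\le M_\alpha,\qquad\|\varepsilon\|\le M_\varepsilon\quad\text{almost surely}.
\end{gathered}\tag{3}$$

The *sign model* is the case in which $\varepsilon=0$ and $\alpha_J$ consists of independent uniform signs. There $\kappa_1=\kappa_2=\underline\alpha=1$ and $M_\alpha=\sqrt s$.

Let $f_i(D)$ be the expectation of $\phi_x(D)$ under source $i$. For finitely many sources with probability weights $\omega_i$, the *mixed loss* is

$$f(D)=\sum_i\omega_if_i(D),\qquad D\in\mathscr D.\tag{4}$$

*Definition 2 (admissible dictionary).* Following [7, 13], put

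$$C_{\min}=24\,\frac{\kappa_1^2}{\kappa_2}\,\frac sp\,(\|D\|+1)\|D^TD-I\|_F,\qquad C_{\max}=\frac27\,\frac{\kappa_1}{M_\alpha}\bigl(1-2\mu_s(D)\bigr).\tag{5}$$

We call $D$ *admissible* if

$$\mu_s(D)\le\frac14,\qquad s\le\frac p{16(\|D\|+1)^2},\qquad C_{\min}<C_{\max}.\tag{6}$$

**Theorem 3.** *Suppose that Assumption 1 holds, $0<\lambda\le\underline\alpha/4$, and $M_\varepsilon\le\lambda/4$. Let $D^0$ be admissible, with constant $C_{\min}$, and let $\|D^i-D^0\|_F\le\zeta$ for all $i$. If $r>0$ satisfies*

$$\max\left\{\frac{3C_{\min}\lambda}{\kappa_1},\ 10\zeta,\ \frac{30M_\alpha\zeta^2}{\lambda}\right\}\le r\le\frac{\underline\alpha}{25M_\alpha},\tag{7}$$

*then $f$ has a local minimum $\widehat D$ with $\|\widehat D-D^0\|_F<r$.*

*Remark 4.* One may take $D^0=D^1$. In [13, Theorem 4], the radius must satisfy $r<C_{\max}\lambda/\kappa_1$, and inequality (11) there implies $r^2>8\zeta$. (Its factor $\pi$ is at least one, by (22) and (23) there.) In (7), the upper limit does not depend on $\lambda$, and the lower limit is $O(\zeta)$ when $\lambda\asymp\zeta$. Our noise threshold $\lambda/4$ can be smaller than that of [13], by a factor of at most four.

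*Proof of Theorem 3.* Fix a source $i$ and $D\in\mathscr D$ with $\|D-D^0\|_F=r$. It suffices to show that $f_i(D)>f_i(D^0)$. The minimum of the continuous function $f$ over the closed ball is then attained in its interior.

We have $r\le1/(25\sqrt s)$ and $\|D^0_J\|\le\sqrt{5/4}$. Thus, for $j\notin J$,

$$\|D_J^Td_j\|_1\le\tfrac14+\sqrt s\left(\sqrt{5/4}\,\|d_j-d_j^0\|+\|D_J-D_J^0\|_F\right)\le\tfrac14+\tfrac32\sqrt s\,r<\tfrac13 .$$

Hence $G_J$ has spectrum in $[2/3,4/3]$, and $\|G_J^{-1}\xi\|_\infty\le3/2$.

Let $P_J$ project onto the orthogonal complement of the span of $D_J$, and define

$$Q(D)=\mathbb E\|P_JD_J^i\|_F^2,\qquad U(D)=\mathbb E\operatorname{tr}(D_J^+D_J^i),\qquad V(D)=\mathbb E\operatorname{tr}G_J^{-1}.$$

Put $\Delta=D^i-D$, $e=\|\Delta\|_F\in[0.9r,1.1r]$, and $\tau=\min\{1,\lambda/(4M_\alpha e)\}$. We use the certificate of Fuchs [14], with the model mismatch damped by $\tau$:

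$$\rho=\lambda D_JG_J^{-1}\xi+P_J(\varepsilon+\tau\Delta\alpha).$$

Its correlation with an atom in $J$ is $\pm\lambda$. Its correlation with any other atom is at most $\lambda/2+\lambda/4+\lambda/4$ in absolute value. Weak duality therefore gives $\phi_x(D)\ge\langle\rho,x\rangle-\|\rho\|^2/2$. The right side equals

$$\lambda\xi^TD_J^+x-\tfrac{\lambda^2}2\xi^TG_J^{-1}\xi+\tfrac12\|P_J\varepsilon\|^2+\langle P_J\varepsilon,\Delta\alpha\rangle+\left(\tau-\tfrac{\tau^2}2\right)\|P_J\Delta\alpha\|^2.$$

With $\nu=(m-s)\kappa_\varepsilon/2$, taking expectations yields

$$f_i(D)\ge\nu+\tfrac12\tau\kappa_2Q(D)+\lambda\kappa_1U(D)-\tfrac12\lambda^2V(D).\tag{8}$$

At $D^0$, consider the vector supported on $J$ with $\beta_J=(D_J^0)^+x-\lambda(G_J^0)^{-1}\xi$. Its signs are $\xi$, because

$$\|\beta_J-\alpha_J\|_\infty\le\sqrt{4/3}\,(M_\alpha\zeta+M_\varepsilon)+4\lambda/3<\underline\alpha .$$

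Inserting it in (1) gives

$$f_i(D^0)\le\nu+\tfrac12\kappa_2Q(D^0)+\lambda\kappa_1U(D^0)-\tfrac12\lambda^2V(D^0).\tag{9}$$

We compare (8) and (9) term by term. Let $\eta=s/p$, $H=\|D^0\|+1$, $b=\eta H\|G^0-I\|_F$, and $b'=b+r/8$. Since $\eta H^2\le1/16$ and $\|G-G^0\|_F\le2Hr$, we have $\eta H\|G-I\|_F\le b'$. A given index lies in $J$ with probability $\eta$, and a given pair with probability at most $\eta^2$. The diagonal entries of $D^T\Delta$ are $-\|\Delta e_j\|^2/2$. Consequently,

$$Q(D^0)\le\eta\zeta^2,\qquad Q(D)\ge\eta e^2-\tfrac32\left(\tfrac14\eta e^4+\eta^2H^2e^2\right)\ge0.9\,\eta e^2.\tag{10}$$

Next, $U(D)-s=\mathbb E\operatorname{tr}(G_J^{-1}D_J^T\Delta_J)$. Split $D_J^T\Delta_J$ into its diagonal and off-diagonal parts. Against the latter, $G_J^{-1}$ may be replaced by $G_J^{-1}-I$, whose Frobenius norm is at most $\frac32\|G_J-I\|_F$. The Cauchy–Schwarz inequality gives

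$$|U(D)-s|\le\eta\left(\tfrac34e^2+\tfrac32b'e\right).\tag{11}$$

The same bound holds at $D^0$ with $0.1r$ in place of $e$.

The trace of the inverse is convex, and $\operatorname{tr}(G_J^0-G_J)=0$. Also, $|t^{-2}-1|\le\frac{15}4|t-1|$ on $[2/3,4/3]$. Therefore

$$V(D)-V(D^0)\le\mathbb E\operatorname{tr}\bigl[(G_J^{-2}-I)(G_J^0-G_J)\bigr]\le\tfrac{15}2\eta b'r.\tag{12}$$

Combining (8)–(12) and using $\lambda\le\kappa_1/4$, we obtain

$$\frac{f_i(D)-f_i(D^0)}{\eta\kappa_2}\ge\min\left\{0.36r^2,\ \frac{0.1\lambda r}{M_\alpha}\right\}-\left[\frac{\zeta^2}2+\frac{\lambda\kappa_1}{\kappa_2}\left(1.26r^2+2.74\,br\right)\right].\tag{13}$$

Recall that $\kappa_2\ge\kappa_1^2$ and $\kappa_1\ge\underline\alpha$. We have $\lambda\kappa_1/\kappa_2\le1/4$ and, by (7), $b\lambda\kappa_1/\kappa_2\le r/72$. So the bracket is at most

$$(0.005+0.315+0.039)r^2<0.36r^2.$$

By (6) and (7), we also have $b\kappa_1/\kappa_2\le1/(84M_\alpha)$ and $r\kappa_1/\kappa_2\le1/(25M_\alpha)$. So the bracket is at most

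$$(0.0167+0.0504+0.0327)\lambda r/M_\alpha<0.1\lambda r/M_\alpha.$$

The right side of (13) is therefore positive. □

*Remark 5.* The term $\zeta^2/\lambda$ does not arise for the K-SVD loss $\min_{\|\beta\|_0\le s}\frac12\|x-D\beta\|^2$. Keep the assumptions on the sources and on $D^0$, and let $0<r=10\zeta\le\underline\alpha/(25M_\alpha)$. In the ball of radius $r$, any $2s$ atoms have least singular value at least $1/\sqrt3$, while $\|x-D\alpha\|\le0.11\underline\alpha$. The best support is thus $J$, and the expected loss is $\nu+\kappa_2Q(D)/2$. By (10), the mixed K-SVD loss has a local minimum within $10\zeta$ of $D^0$.

## 4. The Lower Bound and Its Construction

*Definition 6 (stationary point).* Consider finitely many signals $x$ with weights $\omega_x$. A dictionary $D\in\mathscr D$ is *stationary* if, for some choice of codes $\beta^x$, the vector $\sum_x\omega_x\beta_j^x\rho^x$ is a multiple of $d_j$ for every $j$. By (2), this means

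$$\sum_x\omega_x\beta_j^x\rho^x=\lambda w_jd_j,\qquad w_j=\sum_x\omega_x|\beta_j^x|.\tag{14}$$

Every local minimum is stationary. Indeed, freezing the codes gives a smooth upper bound on the loss that is exact at $D$, and (14) is its Lagrange condition. Conditions of this kind are used in [3, 10].

**Theorem 7.** *For every $s\ge1$ and $0<\chi\le1/4$, there is $c=c(s,\chi)\in(0,1)$ with the following property. Let $\lambda,\zeta>0$ satisfy*

$$\lambda/c\le\zeta\le\sqrt{c\lambda}.\tag{15}$$

*Then, for all sufficiently large $m$, there are $m\times(m+1)$ dictionaries $D^1,D^2$ such that*

(1) *they differ in one atom, and $\|D^1-D^2\|_F=\zeta$;*

(2) *each is admissible for the sign model, with $\mu_s(D^i)\le\chi$, $\|D^i(D^i)^T-I\|\le\chi$, and $C_{\min}=O_{s,\chi}(1/m)$;*

(3) *in the sign model with equal weights, every stationary point $\widehat D$ of the mixed loss, and hence every local or global minimum, satisfies*

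$$\min_{i=1,2}\|\widehat D-D^i\|_F>c\,\frac{\zeta^2}\lambda.\tag{16}$$

*Remark 8.* For any $\zeta\le c^2$, we may take $\lambda=\zeta^2/c$. The right side of (16) is then the constant $c^2$, however small $\zeta$ is. Yet, by Theorem 3, each source alone has a local minimum within $O_{s,\chi}(\lambda/m)$ of its reference. As a center for the customization penalty of [13], any minimum of the mixed $l_1$ loss is then farther from a subject's dictionary than the other subject's dictionary is, by a factor exceeding $c^2/\zeta$.

*Remark 9.* Stationarity is invariant under sign changes and permutations of atoms, so (16) also holds after the best alignment. Stationarity is also preserved under limits of weights and dictionaries. Since the sign model has finite support, (16) therefore holds almost surely for the empirical loss of all sufficiently large independent samples.

We now describe the construction. Fix an even $K\ge8$, put $\mu=1/(K-3)$, and group $1,\dots,K$ into pairs of *partners*. Let $\Pi$ be the permutation matrix that exchanges partners, and set

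$$\Gamma=(1+\mu)I+2\mu\Pi-\mu\mathbf 1\mathbf 1^T.\tag{17}$$

This matrix has unit diagonal, entries $+\mu$ between partners, and entries $-\mu$ elsewhere. It annihilates $\mathbf 1$, and its other eigenvalues are $1-\mu$ and $1+3\mu$. So $\Gamma$ is the Gram matrix of unit vectors $a_1,\dots,a_K\in\mathbb R^{K-1}$ with $\sum_ka_k=0$.

Put $\theta=\zeta^2/\lambda$, $\delta=c\theta$, and $h=6K\lambda/\zeta$. Condition (15) gives

$$\lambda\le\zeta\le\delta\le\theta\le c,\qquad\zeta\le h\le6Kc.\tag{18}$$

For a unit vector $n$ orthogonal to all $a_k$, define

$$x_\pm=\sqrt{1-\zeta^2/4}\;a_1\pm\frac\zeta2n,\qquad x_2=\sqrt{1-h^2}\;a_2+hn,\qquad x_k=a_k\quad(3\le k\le K).\tag{19}$$

The references are $D^1=[x_+,x_2,\dots,x_p]$ and $D^2=[x_-,x_2,\dots,x_p]$. Here $x_{K+1},\dots,x_p$ are orthonormal *padding atoms*, specified below.

The idea is as follows. The first $K$ atoms are nearly dependent, and $h$ is just large enough to make coding the difference $\zeta n$ worth its penalty. The codes of $x_+$ and $x_-$ must then differ by a multiple of $\mathbf 1$ of order $\zeta/h\asymp\theta$. However, every row of $\Gamma$ has off-diagonal entries of both signs, and this makes such a difference incompatible with (14) unless the atoms move by a comparable amount.

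## 5. Proof of the Lower Bound

We first treat one-sparse signals, with constants independent of the number of padding atoms. We then reduce the general case to this one.

### 5.1. The One-Sparse Case

**Lemma 10.** *Let $c$ be sufficiently small in terms of $K$, and assume (15). In any ambient dimension and for any $p\ge K$, let the padding atoms be orthogonal to $n,a_1,\dots,a_K$. Give the signals $x_\pm$ weight $1/2$ each and the signals $x_2,\dots,x_p$ weight $1$ each. Then no stationary $D$ satisfies $\max_i\|D-D^i\|_F\le2\delta$.*

*Proof.* Suppose that such a $D$ exists, and fix codes satisfying (14). All implied constants depend only on $K$. From now on, $\mathbf 1\in\mathbb R^p$ is the indicator of $\{1,\dots,K\}$.

The *type* $k(x)$ is $1$ for $x_\pm$ and $k$ for $x_k$. For a quantity $u^x$, let $\bar u^k$ be its average over type $k$, and put $u'=(u^{x_+}-u^{x_-})/2$. Then

$$\sum_x\omega_xu^x(v^x)^T=\sum_k\bar u^k(\bar v^k)^T+u'v'^T.$$

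We have $\|G-\Gamma\oplus I\|_F=O(c)$, so the off-diagonal entries of $G$ are at most $1/4$ in absolute value. The matrix $\Gamma\oplus I$ has a simple zero eigenvalue, and all its other eigenvalues are at least $4/5$. Hence $G$ has a least eigenvector $z$ with $\|z-\mathbf 1\|=O(c)$, and

$$\|y\|\le2\|D(tz+y)\|\qquad\text{for all }t\in\mathbb R,\ y\perp z.\tag{20}$$

*Step 1 (basic inequalities).* For $x$ of type $k$, put

$$b^x=\beta^x-(1-\lambda)e_k,\qquad\sigma^x=\rho^x-\lambda d_k,\qquad\delta_x=\|x-d_k\|,\qquad\ell_x=\sum_{j\ne k}|\beta_j^x|.$$

Then $x-d_k=\sigma^x+Db^x$, $D^T\sigma^x=\lambda(q^x-Ge_k)$, and $\sum_x\delta_x^2=O(\delta^2)$. By (2), the product $(q_j^x-G_{jk})b_j^x$ is nonnegative for $j=k$ and at least $\frac34|b_j^x|$ otherwise. Therefore

$$\tfrac34\lambda\ell_x\le\langle\sigma^x,Db^x\rangle,\qquad\|\sigma^x\|,\ \|Db^x\|\le\delta_x,\qquad\|D^T\sigma^x\|_\infty\le2\lambda.\tag{21}$$

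Since $|(Gb^x)_k|\le\delta_x$, we also have

$$|b_k^x|\le\delta_x+\ell_x/4,\qquad\|b^x\|_1\le2\ell_x+\delta_x.\tag{22}$$

Likewise, $\zeta n/2=\sigma'+D\beta'$ and $D^T\sigma'=\lambda q'$, and (2) gives $q_j'\beta_j'\ge0$ for every $j$. Thus

$$\|\sigma'\|,\ \|D\beta'\|\le\frac\zeta2,\qquad\sum_jq_j'\beta_j'=\frac{\langle\sigma',D\beta'\rangle}\lambda\le\frac\theta4,\qquad\|D^T\sigma'\|_\infty\le\lambda.\tag{23}$$

Write $b^x=t_xz+y^x$ with $y^x\perp z$. By (20), $\|y^x\|\le2\delta_x$ and $\|y'\|\le\zeta$. Let $T_k$ be the average of $|t_x|$ over type $k$, and put

$$T=\sum_{k\le K}T_k,\qquad L=\sum_{k>K}\ell_{x_k}.$$

Equation (14) can be written as

$$\sum_x\omega_x\sigma^x(\beta^x)^T=\lambda F,\qquad Fe_j=\sum_x\omega_x\left(|\beta_j^x|d_j-\beta_j^xd_{k(x)}\right).\tag{24}$$

Consider the contribution to $F$ of a signal $x$ of type $k$. Column $j\ne k$ has norm at most $2|b_j^x|$. Column $k$ vanishes unless $\beta_k^x<0$. In that case its norm is at most $2(|b_k^x|-1+\lambda)\le\ell_x/2$, by (22). The whole contribution thus has Frobenius norm at most $\min\{2\|b^x\|,3\ell_x\}$. Using the first bound for types at most $K$ and the second for the others gives

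$$\|F\|_F=O(T+L+\delta).\tag{25}$$

*Step 2 (the padding signals).* Let $S=[\bar\sigma^1,\dots,\bar\sigma^p]$, $C=(1-\lambda)I+[\bar y^1,\dots,\bar y^p]$, and $v=\sum_x\omega_xt_x\sigma^x$. Then (24) reads

$$SC^T+\sigma'y'^T+vz^T=\lambda F.$$

We have $\|C-I\|=O(c)$ and $\|\sigma'y'^T\|_F\le\lambda\theta$. It follows that

$$S=\lambda Z-v\tilde z^T,\qquad\|Z\|_F=O(T+L+\theta),\qquad\tilde z=C^{-1}z,\qquad\|\tilde z-\mathbf 1\|=O(c).$$

We eliminate $v$ using column $K$. With $\gamma_k=\tilde z_k/\tilde z_K$,

$$\bar\sigma^k=\lambda Z(e_k-\gamma_ke_K)+\gamma_k\bar\sigma^K,\qquad\sum_{k>K}\gamma_k^2=O(c^2).$$

For $x=x_k$ with $k>K$, inequalities (21) and (22) now give

$$\tfrac34\ell_x\le\|Z(e_k-\gamma_ke_K)\|\,\delta_x+2|\gamma_k|(2\ell_x+\delta_x).$$

Summing and applying the Cauchy–Schwarz inequality, we get $\frac34L\le O(\delta(T+L+\theta))+O(cL)+O(c\delta)$. For small $c$, the terms in $L$ on the right can be absorbed, so

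$$L=O(\delta(1+T)).\tag{26}$$

*Step 3 (the sign pattern forces $T=O(\delta)$).* In this step, the indices $j,k,l$ are at most $K$. Put

$$\epsilon=c(1+T),\qquad u_j=\sum_{k(x)\le K}\omega_xt_xq_j^x.$$

By (14), $\sum_x\omega_xq_j^x\beta_k^x=w_kG_{jk}$. The padding signals contribute at most $L=O(\epsilon)$ to this sum and to $w_k$. For the other signals, $\beta_k^x$ equals $1+t_x+O(\epsilon)$ if $k(x)=k$ and $t_x+O(\epsilon)$ otherwise. Hence

$$\bar q_j^k+u_j=w_k\Gamma_{jk}+O(\epsilon),\qquad1+T-2T_k-O(\epsilon)\le w_k\le1+T+O(\epsilon).\tag{27}$$

For $j\ne k(x)$, we have the sharper relation

$$\beta_j^x=t_xz_j+O(\delta),\qquad z_j\ge\tfrac12.\tag{28}$$

Multiplying it by $q_j^x$ shows that $t_xq_j^x\ge|t_x|-O(\delta)$. For $j=k(x)$, we use $t_xq_j^x\ge-|t_x|$. Together these give

$$u_j\ge T-2T_j-O(\delta).\tag{29}$$

Let $k_0$ maximize $T_k$, so that $T_l\le T/2$ for $l\ne k_0$. Given $j$, choose $l$ different from $j$, its partner, and $k_0$. Then $\Gamma_{jl}=-\mu$, $w_l\ge1-O(\epsilon)$, and $\bar q_j^l\ge-1$. So (27) yields

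$$u_j\le1-\mu+O(\epsilon)\qquad\text{for every }j.\tag{30}$$

Apply (29) and (30) to an index with $T_j\le T/4$. We get $T/2\le1+O(c(1+T))$. Thus $T\le3$ and $\epsilon=O(c)$.

Now let $j$ be the partner of $k_0$. Then $-O(c)\le u_j\le1-\mu+O(c)$ and $0\le w_{k_0}\le4+O(c)$. Since $4\mu\le1-\mu$, equation (27) gives

$$|\bar q_j^{k_0}|\le1-\mu/2.$$

If $k_0\ne1$, this forces $\beta_j^{x_{k_0}}=0$. Suppose that $k_0=1$ and that one of $\beta_j^{x_\pm}$ is nonzero. Then $|q_j'|\ge\mu/2$, and the two coefficients cannot have the same strict sign. By (23),

$$|\beta_j^{x_+}|+|\beta_j^{x_-}|=2|\beta_j'|\le\theta/\mu.$$

In every case, (28) gives $T\le KT_{k_0}=O(c)$.

Equation (27) has now become $\bar q_j^k=\Gamma_{jk}+O(c)$. If $j$ is the partner of $k$, then $\bar q_j^k>0$. A type contains either one signal or two of equal weight, so no signal of type $k$ has $q_j^x=-1$. Hence $\beta_j^x\ge0$, and (28) gives $t_x\ge-O(\delta)$. An index $j$ with $\Gamma_{jk}=-\mu$ gives $t_x\le O(\delta)$ in the same way. Together with (22), (25), and (26), this proves

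$$T+L+\|F\|_F=O(\delta),\qquad\sum_x\|b^x\|^2=O(\delta^2).\tag{31}$$

*Step 4 (the direction $n$).* Let $B=[\bar\beta^1,\dots,\bar\beta^p]$. By (31), $\|B-I\|=O(c)$ and $\|\beta'\|=O(\delta)$. Equation (24) says that $SB^T+\sigma'\beta'^T=\lambda F$, so

$$S=\lambda FB^{-T}-\sigma'(B^{-1}\beta')^T,\qquad\|S\|_F=O(\zeta\delta).\tag{32}$$

Average the first inequality of (21) over a type $k\le K$. By (22), (23), and (32),

$$\tfrac34\lambda\bar\ell_k\le\langle\bar\sigma^k,D\bar b^k\rangle+\tfrac14\lambda\theta\le O(\lambda\delta)(\bar\ell_k+\delta)+\tfrac14\lambda\theta.$$

Thus $\bar\ell_k=O(c)$. Put $\widetilde B=B+\lambda I$. Its first $K$ columns are $e_k+\bar b^k$, and each has $l_1$ norm at most $2$.

The matrix $X=(D^1+D^2)/2$ satisfies

$$X=D\widetilde B+S,\qquad\|X\mathbf 1-hn\|=O(h^2),\qquad X^Tn=he_2.$$

Taking the inner product of $X\mathbf 1$ with $\sigma'$ gives

$$h\langle\sigma',n\rangle\le\|D^T\sigma'\|_\infty\|\widetilde B\mathbf 1\|_1+O(\zeta^2\delta+\zeta h^2)\le(2K+O(c))\lambda.\tag{33}$$

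Here we used $\zeta^2\delta=\lambda\theta\delta$ and $\zeta h^2=6K\lambda h$.

On the other hand, $\widetilde B^TD^Tn=he_2-S^Tn$, so $\|D^Tn\|=O(h)$. Since $h\delta=6Kc\zeta$,

$$h\langle\sigma',n\rangle=h\left(\zeta/2-\langle D^Tn,\beta'\rangle\right)\ge h\zeta\left(\tfrac12-O(c)\right)=(3K-O(c))\lambda.\tag{34}$$

For small $c$, (33) and (34) contradict each other. □

### 5.2. General Sparsity and Nearly Tight Frames

*Proof of Theorem 7.* Choose $K$ with $3s\mu\le\chi/2$. Work in $\mathbb R^m=\mathbb R^{K-1}\oplus\mathbb R^N$. Take the standard basis of $\mathbb R^N$ as the padding atoms, and put $n=N^{-1/2}\sum_{j>K}x_j$. Then $p=K+N=m+1$, and assertion (1) holds.

The matrix $A=[a_1,\dots,a_K,x_{K+1},\dots,x_p]$ has $\mu_s(A)\le s\mu$ and $\|AA^T-I\|\le3\mu$. Moreover, $\|A^TA-I\|_F=O_K(1)$ and $\|D^i-A\|_F=O_K(c)$. Assertion (2) follows for small $c$ and large $N$.

For assertion (3), fix $c,\lambda,\zeta$. Suppose that, for infinitely many $N$, a stationary $D$ lies within $\delta$ of one reference, and hence within $2\delta$ of both. We extract a limit that contradicts Lemma 10. Implied constants may now depend on everything except $N$.

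For $j>K$, put

$$\epsilon_j=N^{-1/2}+\|d_j-x_j\|+\|(D-D^1)^Tx_j\|.$$

The inner product of $x_j$ or $d_j$ with any column $l\ne j$ of $D$, $D^1$, or $D^2$ is at most $\epsilon_j$ in absolute value. Also, $\sum_j(\epsilon_j-N^{-1/2})^2\le16\delta^2$. Every code has $l_1$ norm at most $\Lambda=s^2/(2\lambda)$. Let

$$\mathcal I=\{1,\dots,K\}\cup\left\{j>K:\ \epsilon_j>\frac\lambda{2(s+\Lambda)}\right\}.$$

The size of $\mathcal I$ is bounded as $N\to\infty$. After passing to a subsequence and relabeling, $\mathcal I=\{1,\dots,p_0\}$. The code of a signal with support $J$ has two properties.

(a) *If $j\notin\mathcal I\cup J$, then $\beta_j=0$.* Otherwise, (2) gives $|\langle d_j,\rho\rangle+\beta_j|>\lambda$. But this quantity equals $|\langle d_j,x\rangle-\sum_{l\ne j}G_{jl}\beta_l|\le\epsilon_j(s+\Lambda)\le\lambda/2$.

(b) *If $J\cap\mathcal I=\emptyset$, then $\beta_{\mathcal I}=0$.* Solve (1) using only the atoms in $J$. The residual has correlation at most $\lambda/2$ in absolute value with every other atom. By (2), it is the residual of the full problem, and every code vanishes outside $J$.

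Let $W$ be the span of $n$, the $a_k$, the padding atoms indexed by $\mathcal I$, and the columns of $D_{\mathcal I}$. Let $P$ be the orthogonal projector onto $W$. Embed $W$ isometrically in $\mathbb R^{2p_0+1}$, and pass to a subsequence along which these spanning vectors converge. Since $\langle n,x_j\rangle=N^{-1/2}$ for $j>K$, the limiting references are as in Lemma 10. The limit $D^*$ of $D_{\mathcal I}$ is within $2\delta$ of both.

Condition on the source $i$ and on $J\cap\mathcal I=\{k\}$. By (a), the vector $\alpha_k\beta_{\mathcal I}$ is a code, for the dictionary $D_{\mathcal I}$, of the signal

$$D^ie_k+\alpha_k\sum_{j\in J\setminus\mathcal I}P(\alpha_jx_j-\beta_jd_j).\tag{35}$$

Its residual is $\alpha_kP\rho$. The set $J\setminus\mathcal I$ is a uniform subset of size $s-1$ of the complement of $\mathcal I$. Furthermore,

$$\sum_{j>K}\|Px_j\|^2\le2p_0+1,\qquad\sum_{j>K}\|d_j-x_j\|^2\le4\delta^2.$$

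So the sum in (35) has expected norm $O(N^{-1/2})$. It follows that $\alpha_k\beta_{\mathcal I}$ approaches, in probability, the set of codes of the limiting signal, and that $\alpha_kP\rho$ converges in probability to their common residual. These variables are bounded, and the set of codes is convex. Along a further subsequence, the conditional mean of $\alpha_k\beta_{\mathcal I}$ therefore converges to a code. For $k\ne1$, the two sources have the same limiting signal, and we average their two codes.

The events $J\cap\mathcal I=\{k\}$ have a common probability $(1+o(1))s/N$, whereas $\mathbb P(|J\cap\mathcal I|\ge2)=O(N^{-2})$. Apply $P$ to (14) for $j\in\mathcal I$, divide by this common probability, and let $N\to\infty$. Signals whose supports miss $\mathcal I$ contribute nothing, by (b). Those whose supports meet it at least twice contribute $O(1/N)$. For the rest, use $\beta_jP\rho=(\alpha_k\beta_j)(\alpha_kP\rho)$. The limit says that $D^*$ is stationary for the weighted signals of Lemma 10, which is impossible. □

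## 6. The Worst-Case Radius

Consider two equally weighted sources in the sign model. Define

$$R_s(\zeta,\lambda)=\sup_{D^1,D^2}\ \inf_{\widehat D}\ \max_{i=1,2}\|\widehat D-D^i\|_F.$$

The supremum is over admissible dictionaries of any size with $\|D^1-D^2\|_F\le\zeta$. The infimum is over the local minima of their mixed loss.

**Theorem 11.** *For each $s\ge2$, there is $\lambda_s>0$ such that, for all $0<\lambda\le\lambda_s$ and $\zeta\ge0$,*

$$\min\{1,R_s(\zeta,\lambda)\}\asymp\min\left\{1,\ \lambda+\frac{\zeta^2}\lambda\right\},\tag{36}$$

*with constants depending only on $s$.*

In this range, the worst-case radius tends to zero exactly when $\lambda\to0$ and $\zeta=o(\sqrt\lambda)$. For small $\zeta$, its best order is $\zeta$, attained at $\lambda\asymp\zeta$.

*Proof.* For the upper bound, take $D^0=D^1$ and $r=30\sqrt s\,(\lambda+\zeta^2/\lambda)$. The left inequality in (7) holds because $C_{\min}<1$ and $2\zeta\le\lambda+\zeta^2/\lambda$. If $r\le1/(25\sqrt s)$, Theorem 3 gives $R_s\le r+\zeta$. Otherwise the right side of (36) is bounded below by a constant, and there is nothing to prove.

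For the lower bound, let $c=c(s,1/4)$ and $\lambda_s\le c^3$. If $\zeta\ge\lambda/c$, apply Theorem 7 with $\min\{\zeta,\sqrt{c\lambda}\}$ in place of $\zeta$. This gives $R_s\ge c\min\{\zeta^2/\lambda,c\}$, which suffices because $\lambda\le\zeta^2/\lambda$.

If $\zeta<\lambda/c$, it suffices to show that $R_s\ge c_1\lambda$ for some $c_1=c_1(s)>0$. This is the bias of a single source. Take $D^1=D^2=A$, a square dictionary whose atoms $a_j$ are mutually orthogonal except that $\langle a_1,a_2\rangle=1/4$. It is admissible for a sufficiently large $p=p(s)$.

Suppose that $D$ is stationary and $\|D-A\|_F\le c_1\lambda$. For small $c_1$ and $\lambda$, the vector supported on $J$ with $\beta_J=D_J^+x-\lambda G_J^{-1}\alpha_J$ satisfies (2), with $|q_j|\le1/2+c_1\sqrt s<1$ outside $J$. It is therefore the unique code, and

$$\beta=\alpha+O_s(\lambda),\qquad\rho/\lambda=A_J(A_J^TA_J)^{-1}\alpha_J+O_s(c_1).$$

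Take the inner product of (14), for $j=1$, with $a_2/\lambda$. The result is

$$\tfrac14\,\mathbb P(1\in J,\ 2\notin J)=\tfrac14\,\mathbb P(1\in J)+O_s(c_1+\lambda).$$

Since $s\ge2$, the probability that $J$ contains both indices is a positive constant. The equation therefore fails when $c_1$ and $\lambda_s$ are small enough. □

## 7. Conclusion

For admissible dictionaries in the sign model with fixed sparsity $s\ge2$ and small $\lambda$, the worst-case distance from two references to the nearest local minimum of their mixed $l_1$ loss has order $\lambda+\zeta^2/\lambda$, until it reaches a constant. The second term is caused by a small, nearly dependent group of atoms, and neither a fixed small coherence bound nor nearly tight frame bounds remove it. A global dictionary trained with the $l_1$ loss can thus be harmed by too little regularization even when the data are noiseless. We have not determined the optimal dependence of the constants on the sparsity and the coherence.

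## References

[1] M. Aharon, M. Elad, and A. Bruckstein, "K-SVD: an algorithm for designing overcomplete dictionaries for sparse representation," *IEEE Transactions on Signal Processing*, vol. 54, no. 11, pp. 4311–4322, 2006.

[2] J. Mairal, F. Bach, J. Ponce, and G. Sapiro, "Online dictionary learning for sparse coding," in *Proceedings of ICML*, pp. 689–696, 2009.

[3] R. Gribonval and K. Schnass, "Dictionary identification: sparse matrix-factorisation via $\ell_1$-minimisation," https://arxiv.org/abs/0904.4774.

[4] Q. Geng, H. Wang, and J. Wright, "On the local correctness of $\ell^1$ minimization for dictionary learning," https://arxiv.org/abs/1101.5672.

[5] S. Wu and B. Yu, "Local identifiability of $\ell_1$-minimization dictionary learning: a sufficient and almost necessary condition," *Journal of Machine Learning Research*, vol. 18, pp. 1–56, 2018.

[6] Y. Wang, S. Wu, and B. Yu, "Unique sharp local minimum in $\ell_1$-minimization complete dictionary learning," *Journal of Machine Learning Research*, vol. 21, pp. 1–52, 2020.

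[7] R. Gribonval, R. Jenatton, and F. Bach, "Sparse and spurious: dictionary learning with noise and outliers," *IEEE Transactions on Information Theory*, vol. 61, no. 11, pp. 6298–6319, 2015.

[8] K. Schnass, "On the identifiability of overcomplete dictionaries via the minimisation principle underlying K-SVD," *Applied and Computational Harmonic Analysis*, vol. 37, no. 3, pp. 464–491, 2014.

[9] C. J. Garfinkle and C. J. Hillar, "On the uniqueness and stability of dictionaries for sparse representation of noisy signals," https://arxiv.org/abs/1606.06997.

[10] W. Dorrell, "How optimality structures sparse dictionaries: theory for interpreting SAE representations," https://arxiv.org/abs/2606.02385.

[11] F. Chaudhry, K. Yano, and A. Monod, "Feature starvation as geometric instability in sparse autoencoders," https://arxiv.org/abs/2605.05341.

[12] G. Liang, N. Shi, R. Al Kontar, and S. Fattahi, "Personalized dictionary learning for heterogeneous datasets," https://arxiv.org/abs/2305.15311.

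[13] L. Ye, C. Wang, X. Xu, and H. Qian, "Customized dictionary learning for subdatasets with fine granularity," *Mathematical Problems in Engineering*, vol. 2016, Article ID 5376087, 2016.

[14] J.-J. Fuchs, "Recovery of exact sparse representations in the presence of bounded noise," *IEEE Transactions on Information Theory*, vol. 51, no. 10, pp. 3601–3608, 2005.
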